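# THE EXACT REGRET ORDER OF THOMPSON SAMPLING VIA IMAGINED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imagined Reward Thompson Sampling (IRTS) generates $\tau$ imagined rewards for each of $K$ arms, and then either averages them (IRTS-A) or conditions on them (IRTS-C). The known Bayesian regret bounds charge both variants $\sqrt{\log K/(2\tau)}$ per round for the finite budget. We determine the worst-case Bayesian regret of both algorithms up to universal constants, for every $K$, $\tau$ and horizon $T$. In multi-armed bandits the regret of IRTS-C has order
$$\min\Big\{T,\ \frac{T\log K}{\sqrt{\tau\min\{\tau,\log(K+T/\tau)\}}}+\sqrt{KT\log K}\Big\}.$$
The mutual information in the earlier bound disappears, and the long-run cost of the budget falls from $\sqrt{\log K/\tau}$ to $\log K/\tau$. For IRTS-A the square root is necessary, but the second term improves to $\sqrt{KT}$. We prove matching bounds for contextual bandits as well. We also show that, in every multi-armed bandit, IRTS-C eventually earns at least a fraction $K^{-1/(\tau+1)}$ of the optimal expected reward.

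## 1 INTRODUCTION

Thompson sampling (TS) needs a draw from a parameter posterior, which an in-context learner does not supply. Anonymous (2027) proposed IRTS, which replaces that draw with a finite block of autoregressively generated outcomes. Their Theorems 3.3–3.5 bound the Bayesian regret by an approximation term, linear in $T$, plus a learning term. The approximation term is the same for both variants, because their analysis of IRTS-C compares it with the empirical maximiser that IRTS-A uses. In their analytic experiments, however, IRTS-C has far smaller regret than IRTS-A. This raises a question:

*What does a finite imagined-reward budget really cost, and is conditioning provably better than averaging?*

We answer it in the worst case, without modifying either algorithm. The table shows orders of regret, each capped at $T$. Here $J$ is any upper bound on the mutual information between the parameter and the history, and
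$$\varepsilon(u)=\frac{\log K}{\sqrt{\tau\min\{\tau,\log(K+u)\}}}.\tag{1}$$

| Setting | Anonymous (2027), upper bound | This paper, upper and lower bound |
|---|---|---|
| IRTS-A, multi-armed | $T\sqrt{\log K/\tau}+\sqrt{KT\log K}$ | $T\sqrt{\log K/\tau}+\sqrt{KT}$ |
| IRTS-C, multi-armed | $T\sqrt{\log K/\tau}+\sqrt{KTJ}$ | $T\varepsilon(T/\tau)+\sqrt{KT\log K}$ |
| IRTS-A, contextual | $T\sqrt{\log K/\tau}+\sqrt{KTJ}$ | the same order |
| IRTS-C, contextual | $T\sqrt{\log K/\tau}+\sqrt{KTJ}$ | $T\varepsilon(T/(\tau J))+\sqrt{KTJ}$ |

Our contributions are the following.

1. We prove a faster approximation rate for IRTS-C under arbitrary, possibly correlated, priors. The proof compares IRTS-C with weightings of the arms whose total mass may greatly exceed one.
2. We prove lower bounds that match every term. One of them shows that, for every finite budget, the worst-case regret of IRTS-C exceeds that of exact TS by a factor of order at least $\sqrt{\log K}$ when $T\ge K\log K$.
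3. We bound the long-run regret per round of IRTS-C by $1-K^{-1/(\tau+1)}$. This bound is asymptotically exact as $K\to\infty$, uniformly in $\tau$.

## 2 Background

**Bayesian and contextual bandits.** We use the model of Anonymous (2027), with integers $K\ge2$ and $T,\tau\ge1$. A parameter $\theta^\star$ is drawn from a known prior. Contexts $X_t$ are i.i.d. and independent of $\theta^\star$. Round $t$ has a fresh outcome vector $Y_t\sim p(\cdot\mid X_t,\theta^\star)$ in $\mathcal Y^K$, whose coordinates may be dependent. All spaces are standard Borel.

The learner sees $X_t$, chooses $A_t\in[K]$, observes $Y_{t,A_t}$ and earns $R(Y_{t,A_t})$, where $R:\mathcal Y\to[0,1]$ is known. The history $\mathcal H_t$ contains the contexts, actions and observations before round $t$. Write $\mu_a(x;\theta)$ for the mean reward of arm $a$, and $\mu^\star=\max_a\mu_a$. The Bayesian regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\mu^\star(X_t;\theta^\star)-\mu_{A_t}(X_t;\theta^\star)\big).$$
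An *instance* consists of the prior, the context law, the outcome model and the reward map. A multi-armed bandit (MAB) is an instance with one context.

**Imagined outcomes.** The learner has the exact posterior predictive. By the chain rule, generating $\tau$ outcome vectors autoregressively at $X_t$ has the same law as drawing $\theta_t$ from the posterior and then drawing $\tau$ i.i.d. vectors from $p(\cdot\mid X_t,\theta_t)$.

**Empirical maximisers.** Fix $(x,\theta)$, and let $\widehat A$ maximise the average reward over $\tau$ i.i.d. outcome vectors. The proof of Lemma A.2 of Anonymous (2027) gives
$$\mathbb E\big[\mu^\star(x;\theta)-\mu_{\widehat A}(x;\theta)\big]\le\sqrt{\log K/(2\tau)}.\tag{2}$$
Indeed, the left side is at most the expected maximum of $K$ centred sub-Gaussian errors with variance proxy $1/(4\tau)$.

**Notation.** Logarithms are natural unless marked. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants.

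## 3 Algorithms and Theoretical Results

In round $t$, both algorithms of Anonymous (2027) generate a fresh block $\widetilde D_t$ of $\tau$ imagined outcome vectors. They play an arm of highest score, with ties broken by a fixed rule.

- **IRTS-A** scores an arm by its average reward in $\widetilde D_t$.
- **IRTS-C** scores an arm by its posterior mean reward when $\widetilde D_t$ is treated as additional data.

To analyse IRTS-C we use, as they do, a *reference block* $D_t$ of $\tau$ fresh draws from $p(\cdot\mid X_t,\theta^\star)$. Let $\mathbb E_t$ denote expectation given $(\mathcal H_t,X_t)$. Within a round, abbreviate $\mu_a=\mu_a(X_t;\theta^\star)$ and set
$$m_a=\mathbb E_t\mu_a,\qquad m=\max_a m_a,\qquad S_a=\mathbb E_t[\mu_a\mid D_t],\qquad B\in\arg\max_aS_a,$$
where $B$ uses the algorithm's tie-breaking rule. Given $(\mathcal H_t,X_t)$, the action $A_t$ has the same law as $B$ and is independent of $(\theta^\star,Y_t)$. Define the *score gain* and its total by
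$$\delta_t=\mathbb E_t(S_B-m_B)_+,\qquad G_T=\sum_{t=1}^T\mathbb E\delta_t .$$

### 3.1 Theoretical results on Bayesian regret

Two lemmas about IRTS-C drive its upper bounds. All proofs are in Appendix A.

**Lemma 3.1 (Weighted comparison).** *Let $f_1,\dots,f_K\ge0$ be functions of $(\mathcal H_t,X_t,D_t)$ with $\sum_af_a\le M$ for a constant $M$. Then*
$$\mathbb E_t\sum_a(\mu_a-m)f_a\le M\delta_t.\tag{3}$$
*Moreover,*
$$\mathbb E_t\mu_{A_t}\ge\max\Big\{m,\ \mathbb E_t\mu^\star-\sqrt{\log K/(2\tau)}\Big\}-\delta_t.\tag{4}$$

**Lemma 3.2 (Total score gain).** *In every instance, $G_T\le\sqrt{KT\,I(\theta^\star;\mathcal H_{T+1})/2}$. In every MAB, also $G_T\le26\sqrt{KT\log K}$.*

Comparing IRTS-C with another decision rule corresponds to $M=1$ in (3). When $G_T/T$ is small we can afford a much larger $M$. This allows weights that grow exponentially with an arm's advantage over $m$, and these weights give the faster rate.

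**Theorem 3.3 (Bayesian regret of IRTS-A).** *In every MAB, IRTS-A satisfies*
$$\mathcal R(T)\le T\sqrt{\frac{\log K}{2\tau}}+\sqrt{2KT}.$$
*For all $K,T,\tau$, the supremum of its regret over MABs is $\asymp\min\{T,\ T\sqrt{\log K/\tau}+\sqrt{KT}\}$.*

The next theorem is our main result.

**Theorem 3.4 (Bayesian regret of IRTS-C).** *In every instance and for every $\lambda\in(0,1]$, IRTS-C satisfies*
$$\mathcal R(T)\le\frac{4T\log K}{\lambda\tau}+3Ke^{\lambda^2\tau/4}\,G_T.\tag{5}$$
*For all $K,T,\tau$, with $\varepsilon$ as in (1),*
$$\sup_{\mathrm{MABs}}\mathcal R(T)\asymp\min\Big\{T,\ T\varepsilon(T/\tau)+\sqrt{KT\log K}\Big\}.\tag{6}$$

**Theorem 3.5 (Bayesian regret for contextual bandits).** *Fix $K,T,\tau$ and $J>0$. For each algorithm, take the supremum over contextual instances in which its history satisfies $I(\theta^\star;\mathcal H_{T+1})\le J$. Then*
$$\sup\mathcal R(T)\asymp\begin{cases}\min\big\{T,\ T\sqrt{\log K/\tau}+\sqrt{KTJ}\big\}&\text{for IRTS-A},\\[3pt] \min\big\{T,\ T\varepsilon\big(T/(\tau J)\big)+\sqrt{KTJ}\big\}&\text{for IRTS-C}.\end{cases}$$

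**Theorem 3.6 (Long-run regret of IRTS-C).** *In every instance, IRTS-C satisfies*
$$\frac{\mathcal R(T)}T\le\big(1-K^{-1/(\tau+1)}\big)\,\mathbb E\mu^\star(X_1;\theta^\star)+2\Big(\frac{G_T}T\Big)^{1/(\tau+1)}.\tag{7}$$
*The last term tends to zero as $T\to\infty$ in every MAB, and whenever $I(\theta^\star;\mathcal H_{T+1})=o(T)$.*

*Conversely, for each $\eta\in(0,1)$ there is $K_\eta$ such that, for all $K\ge K_\eta$ and all $\tau$, some MAB has $\mathcal R(T)/T\ge(1-\eta)(1-K^{-1/(\tau+1)})$ for every $T$.*

These results have three consequences.

- **Conditioning is quadratically better in the long run.** Since $1-e^{-z}\le\min\{z,\sqrt{z/2}\}$, the coefficient in (7) is at most $\log K/(\tau+1)$ and is always below $\sqrt{\log K/(2\tau)}$. To guarantee a small long-run regret $\alpha$ per round in every MAB, IRTS-C needs $\tau\asymp\log K/\alpha$. IRTS-A needs $\tau\asymp\log K/\alpha^2$.
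- **The advantage builds up slowly.** Since $\min\{1,\varepsilon(u)\}\le\sqrt{\log K/\tau}$, the new approximation term is never of larger order than the old one. In MABs it reaches order $T\log K/\tau$ once $T\ge\tau e^\tau$. The lower bound shows that the slow transition is a property of the algorithm.
- **Neither variant dominates.** In worst-case order for MABs, IRTS-C is at least as good when $\tau\le T/K$, and IRTS-A is at least as good when $\tau\ge T/K$. IRTS-A has regret $O(\sqrt{KT})$ once $\tau\ge T\log K/K$. No finite budget removes the factor $\sqrt{\log K}$ for IRTS-C.

## 4 Related work

**Thompson sampling.** Russo & Van Roy (2016) proved the bound $\sqrt{KT\log K/2}$ for exact TS. Bubeck & Liu (2013) removed the logarithm, and Lattimore & Szepesvári (2019) obtained $\sqrt{2KT}$. The upper bound in Theorem 3.3 is a direct application of the latter's potential argument to the fixed reference arm of Anonymous (2027). Probability matching to such a suboptimal target is the satisficing idea of Russo & Van Roy (2022).

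The first half of Lemma 3.2 follows the information argument of Neu et al. (2022). The second half adapts the confidence-bound analyses of Russo & Van Roy (2014) and Bubeck & Liu (2013).

**Exploration through generated outcomes.** The closest work is Anonymous (2027), to whom the algorithms and the reference block are due. The IRS.FH policy of Min et al. (2019) uses the IRTS-C rule with a budget tied to the remaining horizon. They bound its suboptimality for independent conjugate arms, with leading order $\sqrt{KT\log T}$. Liu et al. (2023) condition on an infinite imagined future, while Cai et al. (2024) and Zhang et al. (2025) impute all missing outcomes.

For finite budgets, Mittal et al. (2025) show that one-step predictive sampling can have linear regret. Cuonzo et al. (2026) study the averaging rule as a route to valid inference after adaptive trials. Tan et al. (2026) analyse a Gaussian approximation built from predictive means. We know of no earlier $1/\tau$ regret rate for arbitrary priors, and of no matching lower bounds in $(K,T,\tau)$.

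**Greedy learning and betting.** Banihashem et al. (2023) prove general learning failures for Bayesian greedy policies. Two of our constructions use the familiar mechanism of a safe arm that stops exploration. The products in our weights are the capital processes used by Waudby-Smith & Ramdas (2024) to estimate bounded means. Here they appear only in the analysis.

## 5 Discussion

**Limitations.** We assume an exact posterior predictive and bounded rewards, and we report no experiments. The universal constants are not optimised. The hard instances depend on the parameters, so a particular prior may give much smaller regret. The $\sqrt{KT\log K}$ construction needs large $K$ and outcomes that carry information beyond the reward. Our lower bounds on the approximation term concern IRTS only. Other ways of using predictive means, such as that of Foster & Rakhlin (2020), have no budget-dependent linear term.

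**Summary and future work.** Averaging and conditioning have different worst-case regret, and the theorems above identify both orders in every parameter regime. Two questions remain: the exact long-run constant for fixed $K$, and whether the $1/\tau$ rate survives small errors in the predictive.

## A PROOFS FOR BAYESIAN REGRET

For MABs we use the usual tape representation. Given $\theta^\star$, each arm has an independent i.i.d. sequence of outcomes, and its $j$th pull reveals the $j$th entry. Only one coordinate of $Y_t$ is observed in each round, so this preserves the joint law of the parameter and the history.

### A.1 Proofs of the lemmas

**Proof of Lemma 3.1.** Conditioning on $D_t$ gives $\mathbb E_t[(\mu_a-m)f_a]=\mathbb E_t[(S_a-m)f_a]$. Since $S_a\le S_B$ and $m\ge m_B$, we have $S_a-m\le(S_B-m_B)_+$. Summing over $a$ proves (3).

For (4), the law and independence of $A_t$ give $\mathbb E_t\mu_{A_t}=\mathbb E_tm_B\ge\mathbb E_tS_B-\delta_t$. We have $\mathbb E_tS_B\ge\max_a\mathbb E_tS_a=m$. If $\widehat A$ is the empirical maximiser of $D_t$, then also $\mathbb E_tS_B\ge\mathbb E_tS_{\widehat A}=\mathbb E_t\mu_{\widehat A}$, and (2) applies. ∎

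**Proof of Lemma 3.2.** Since $S_B-m_B=\mathbb E_t[\mu_B-m_B\mid D_t]$, Jensen's inequality gives
$$\delta_t\le\mathbb E_t|\mu_B-m_B|.\tag{8}$$

**Step 1: information bound.** Let $p_a=\mathbb P_t(B=a)=\mathbb P_t(A_t=a)$ and $v_a=\mathbb E_t(\mu_a-m_a)^2$. Two applications of Cauchy–Schwarz to (8) give
$$\delta_t\le\sum_a\sqrt{p_av_a}\le\Big(K\sum_ap_av_a\Big)^{1/2}.$$
Let $I_t$ denote mutual information under $\mathbb P_t$. Pinsker's inequality, averaged over $\theta^\star$, gives $2v_a\le I_t(\theta^\star;Y_{t,a})$. Hence $2\sum_ap_av_a\le I_t(\theta^\star;(A_t,Y_{t,A_t}))$. By the chain rule, the expectations of the right side sum to at most $I(\theta^\star;\mathcal H_{T+1})$. Jensen's inequality and Cauchy–Schwarz over $t$ prove the first claim.

**Step 2: confidence widths.** Now consider a MAB. If $T<K$, then $G_T\le T\le\sqrt{KT}$ and we are done. Otherwise let $n_0$ be the largest power of two not exceeding $T/K$, and let $\mathcal N=\{1,2,4,\dots,n_0\}$. Write $\bar\mu_{a,n}$ for the average of the first $n$ rewards on tape $a$, and put
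$$w(n)=\sqrt{\frac{\log(T/n)}{2n}},\qquad W=\sum_a\sum_{n\in\mathcal N}\big(|\bar\mu_{a,n}-\mu_a|-w(n)\big)_+.$$
By Hoeffding's inequality, a summand has mean at most
$$\int_0^\infty2e^{-2n(w(n)+x)^2}\,dx\le\frac{\sqrt{\pi n/2}}{T}.$$
Summing the geometric series gives $T\,\mathbb EW\le5\sqrt{KT}$.

**Step 3: summing the widths.** Set $\bar\mu_{a,0}=0$ and $w(0)=1$. In round $t$, let $n_a$ be the largest element of $\mathcal N\cup\{0\}$ not exceeding the number of earlier pulls of $a$. Then $|\mu_a-\bar\mu_{a,n_a}|\le w(n_a)+W$. Both $n_a$ and $\bar\mu_{a,n_a}$ are functions of $\mathcal H_t$, so also $|m_a-\bar\mu_{a,n_a}|\le w(n_a)+\mathbb E_tW$. By (8) and the equality of the conditional laws of $B$ and $A_t$,
$$\delta_t\le2\,\mathbb E_tw(n_{A_t})+2\,\mathbb E_tW.$$

An arm is pulled at most once with $n_a=0$, and at most $n$ times with $n_a=n$ for $1\le n<n_0$. For $n=2^{-i}n_0$ we have $T/n\le2^{i+1}K\le K^{i+2}$. Therefore
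$$\sum_tw(n_{A_t})\le K+\sqrt{KT\log K}\sum_{i\ge1}\sqrt{(i+2)2^{-i-1}}+Tw(n_0).$$
The series is less than $4$, and $Tw(n_0)\le\sqrt{2KT\log K}$. Since $K\le\sqrt{KT}$,
$$G_T\le12\sqrt{KT}+2(4+\sqrt2)\sqrt{KT\log K}\le26\sqrt{KT\log K}.\qquad∎$$

### A.2 Tools for the lower bounds

In every construction, the outcome coordinates are independent given the parameter. Write $\ell=\log K$.

**One better arm.** For $0<\Delta\le1/4$ and $j\in[K]$, let $\theta_j$ give arm $j$ Bernoulli rewards of mean $1/2+\Delta$, and every other arm Bernoulli rewards of mean $1/2$. Under $\theta_0$ all means are $1/2$. Auer et al. (2002, Theorem 5.1 and its proof) show that, for a suitable $\Delta$ and the uniform prior on $\theta_1,\dots,\theta_K$, every algorithm has
$$\mathcal R(T)\gtrsim\min\{T,\sqrt{KT}\}.\tag{9}$$

**Likelihood-ratio walks.** For $\kappa\in(0,1]$, put $\Delta_\kappa=\frac12\tanh(\kappa/2)\in[\kappa/5,\kappa/4]$. Given bits $U_1,\dots,U_j$, the log-likelihood ratio of mean $1/2+\Delta_\kappa$ against mean $1/2-\Delta_\kappa$ is $\Lambda_j=\kappa\sum_{i\le j}(2U_i-1)$.

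Under either mean, the increments are $\pm\kappa$ and their expectation has magnitude at most $\kappa^2/2$. If $n\kappa^2\le\ell/2$, the drift up to time $n$ is at most $\ell/4$. Hoeffding's maximal inequality then gives
$$\mathbb P\Big(\max_{j\le n}\Lambda_j\ge\ell/2\Big)\le\exp\Big(-\frac{\ell^2}{32n\kappa^2}\Big).\tag{10}$$
The same bound holds for $-\Lambda_j$.

**Existence of a good arm.** Suppose each of $K-1$ arms is good independently with probability at least $1/(K+1)$. Since $(1+1/K)^{K-1}\ge3/2$,
$$\mathbb P(\text{some arm is good})\ge1/3.\tag{11}$$

### A.3 Proof of Theorem 3.3

**Step 1: upper bound.** We use the potential of Lattimore & Szepesvári (2019). Let $\widehat A$ be the empirical maximiser of one auxiliary block, drawn once from $\theta^\star$. The IRTS-A rule does not otherwise depend on the history, so $p_a:=\mathbb P_t(\widehat A=a)=\mathbb P_t(A_t=a)$. Put $\Phi_t=\sum_a\sqrt{p_a}\le\sqrt K$.

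Let $\nu_b$ be the law of $Y_{t,b}$ under $\mathbb P_t$. For $p_a>0$, let $\nu_{b|a}$ be its law given also $\widehat A=a$, and set $\beta_{b|a}=\int\sqrt{d\nu_{b|a}\,d\nu_b}\le1$. Bayes' rule gives
$$\Phi_t-\mathbb E_t\Phi_{t+1}=\sum_{a,b}\sqrt{p_a}\,p_b(1-\beta_{b|a})\ge\sum_ap_a^{3/2}(1-\beta_{a|a}).$$
The total variation distance between $\nu_{a|a}$ and $\nu_a$ is at most $\sqrt{2(1-\beta_{a|a})}$. By Cauchy–Schwarz,
$$\mathbb E_t[\mu_{\widehat A}-\mu_{A_t}]=\sum_ap_a\int R\,d(\nu_{a|a}-\nu_a)\le\sqrt{2\sqrt K\,(\Phi_t-\mathbb E_t\Phi_{t+1})}.$$
By Jensen's inequality and telescoping, the expectations sum over $t$ to at most $\sqrt{2KT}$. Adding $T$ times (2) proves the upper bound.

**Step 2: lower bound.** Take the family $\theta_j$ with $\Delta^2=\min\{1/16,\ell/(8\tau)\}$. Under $\theta_0$, the likelihood ratio of a block drawn from $\theta_j$ has second moment $(1+4\Delta^2)^\tau\le\sqrt K$. Cauchy–Schwarz gives
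$$\frac1K\sum_j\mathbb P_{\theta_j}(\widehat A=j)\le\frac{K^{1/4}}K\sum_j\sqrt{\mathbb P_{\theta_0}(\widehat A=j)}\le K^{-1/4}.$$
Choose $j$ with $\mathbb P_{\theta_j}(\widehat A=j)\le2^{-1/4}$, and let the prior be the point mass at $\theta_j$. For every $T$, IRTS-A then has
$$\mathcal R(T)\ge(1-2^{-1/4})\Delta T\gtrsim T\min\{1,\sqrt{\ell/\tau}\},\qquad I(\theta^\star;\mathcal H_{T+1})=0.\tag{12}$$
The larger of (9) and (12) has the claimed order. ∎

### A.4 Proof of Theorem 3.4

**Step 1: truncated product weights.** Fix a round and $\lambda\in(0,1]$. Let $R_{a,1},\dots,R_{a,\tau}$ be the rewards of arm $a$ in $D_t$. Define
$$F_a=\prod_{i=1}^\tau\big(1+\lambda(R_{a,i}-m)\big)\ge0,\qquad M=2Ke^{\lambda^2\tau/4},\qquad f_a=\frac{\min\{F_a,M\}}K.$$
Then $\sum_af_a\le M$. Let $\mathbb E'$ denote expectation given $(\theta^\star,\mathcal H_t,X_t)$, and put $x_a=\mu_a-m\in[-1,1]$. Independence over $i$ gives $\mathbb E'F_a=(1+\lambda x_a)^\tau$.

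If $x_a<0$, then
$$x_a\,\mathbb E'f_a\ge\frac{x_ae^{\lambda\tau x_a}}K\ge-\frac1{eK\lambda\tau}.\tag{13}$$

Suppose instead that $x_a\ge x_0:=\log_2(2K)/(\lambda\tau)$. Since $1+z\ge2^z$ on $[0,1]$, we have $\mathbb E'F_a\ge2K$. Each factor of $F_a$ has mean at least $1$ and variance at most $\lambda^2/4$, so $\mathbb E'F_a^2\le e^{\lambda^2\tau/4}(\mathbb E'F_a)^2$.

Pointwise, $F_a^2\le\min\{F_a,M\}\,(F_a+F_a^2/M)$. Taking square roots and applying Cauchy–Schwarz gives
$$\frac1{\mathbb E'\min\{F_a,M\}}\le\frac1{\mathbb E'F_a}+\frac{\mathbb E'F_a^2}{M(\mathbb E'F_a)^2}\le\frac1K.$$
Thus $\mathbb E'f_a\ge1$ whenever $x_a\ge x_0$.

Now consider $\sum_ax_a\mathbb E'f_a$. By (13), its negative terms total at least $-1/(e\lambda\tau)$. If $\max_ax_a\ge x_0$, a maximising arm contributes at least $\max_ax_a$. In all cases, therefore,
$$\mu^\star-m\le x_0+\frac1{e\lambda\tau}+\sum_ax_a\,\mathbb E'f_a.$$
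Take $\mathbb E_t$, apply (3) and (4), and use $\log_2(2K)+1/e\le4\ell$. This yields
$$\mathbb E_t[\mu^\star-\mu_{A_t}]\le\frac{4\ell}{\lambda\tau}+(M+1)\delta_t.$$
Taking expectations and summing proves (5).

**Step 2: choosing $\lambda$.** Suppose $G_T\le26\sqrt{KTJ}$ for some $J>0$. Put $u=T/(\tau J)$ and $L=\log(K+u)$. We claim that
$$\mathcal R(T)\lesssim T\varepsilon(u)+\sqrt{KTJ}.\tag{14}$$

If $u\le K^{12}$, then $L\le13\ell$ and so $\varepsilon(u)\ge\sqrt{\ell/(13\tau)}$. By (4), $\mathcal R(T)\le T\sqrt{\ell/(2\tau)}+G_T$, which proves (14).

If $u>K^{12}$, choose $\lambda$ with $\lambda^2\tau=\min\{\tau,L\}$. The first term of (5) equals $4T\varepsilon(u)$. For the second term we use
$$K^{3/2}\le u^{1/8},\qquad e^{L/4}\le(2u)^{1/4},\qquad\sqrt{TJ}=\frac T{\sqrt{\tau u}},\qquad L\le8u^{1/4}.$$
These give
$$3Ke^{L/4}G_T\lesssim\frac{Tu^{-1/8}}{\sqrt\tau}\lesssim\frac T{\sqrt{\tau L}}\lesssim T\varepsilon(u),$$
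so (14) holds in this case too.

In a MAB, Lemma 3.2 allows $J=\ell$. For $v\ge0$ we have $(K+v/\ell)^2\ge K+v$, so $\varepsilon(v/\ell)\le\sqrt2\,\varepsilon(v)$. Together with $\mathcal R(T)\le T$, this proves the upper bound in (6).

**Step 3: an instance with no exploration.** Fix $y>0$. Arm 1 always pays $s=e^{-y/(\tau+1)}$. The other arms have Bernoulli rewards with independent means. Each mean equals $1$ with probability $p=1/(1+ye^{y+1})$, and equals $s'=s\tau/(\tau+1)$ otherwise.

Consider an arm $a\ne1$ that has never been played. If its imagined rewards contain a zero, its score is $s'<s$. If they are all ones, its score is still below $s$, because
$$(1-p)(s-s')(s')^\tau\ge\frac{(1-p)e^{-y-1}}{\tau+1}=\frac{py}{\tau+1}>p(1-s).$$
So IRTS-C plays arm 1 forever, and
$$\mathcal R(T)=T\big(1-e^{-y/(\tau+1)}\big)\big(1-(1-p)^{K-1}\big),\qquad I(\theta^\star;\mathcal H_{T+1})=0.\tag{15}$$
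For $y=\ell/2$ we have $ye^{y+1}\le e^{2y}=K$. Then (11) gives $\mathcal R(T)\gtrsim T\min\{1,\ell/\tau\}$.

**Step 4: an instance with rare exploration.** Let $L$ be any number with $\ell\le L\le\tau$. Put
$$\kappa=\frac\ell{20\sqrt{\tau L}},\qquad\Delta=\Delta_\kappa,\qquad q=e^{-12L}.$$
Arm 1 always pays $1/2$. The other arms, called *risky*, have Bernoulli rewards with independent means. Each mean equals $1/2+\Delta$ with probability $1/(K+1)$, and $1/2-\Delta$ otherwise.

The prior log-odds are $-\ell$. A risky arm can therefore be played only if its real and imagined log-likelihood ratios sum to at least $\ell$. With $n=\tau$, (10) applies and its right side is at most $q$.

Call a round *quiet* if, at its start, every risky arm has fewer than $\tau$ pulls and real log-likelihood ratio below $\ell/2$. Round 1 is quiet. In a quiet round, (10) applied to the imagined block shows that a risky arm is played with conditional probability at most $Kq$.

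If some round up to $T$ is not quiet, one of two events must occur:

- Some risky tape has $\max_{j\le\tau}\Lambda_j\ge\ell/2$. This has probability at most $Kq$.
- At least $\tau$ risky pulls occur in quiet rounds up to $T$. By Markov's inequality, this has probability at most $TKq/\tau$.

Hence $\mathbb P(A_t\ne1)\le Kq(2+T/\tau)$ for all $t\le T$.

Now take $L=\log(K+T/\tau)$, provided this is at most $\tau$. The last probability is then at most $e^{2L}q\le2^{-10}$. By (11),
$$\mathcal R(T)\ge T\Delta\big(\tfrac13-2^{-10}\big)\gtrsim\frac{T\ell}{\sqrt{\tau L}}=T\varepsilon(T/\tau).$$
If instead $\log(K+T/\tau)>\tau$, then $\varepsilon(T/\tau)=\ell/\tau$ and Step 3 applies. In both cases,
$$\sup_{\mathrm{MABs}}\mathcal R(T)\gtrsim T\min\{1,\varepsilon(T/\tau)\}.\tag{16}$$

**Step 5: an instance with excessive exploration.** It remains to prove
$$\sup_{\mathrm{MABs}}\mathcal R(T)\gtrsim\min\{T,\sqrt{KT\ell}\}.\tag{17}$$
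Let $K_0$ be a large universal constant, fixed below. If $K<K_0$ or $T<K$, then (9) suffices.

If $\tau\le3T/K$, then $u=T/\tau\ge K/3$. The function $u/\log(K+u)$ is increasing, so it is at least $K/(6\ell)$ here. Thus
$$T\varepsilon(u)\ge\ell\sqrt{\frac{Tu}{\log(K+u)}}\ge\sqrt{\frac{KT\ell}6},$$
and (16) suffices.

We may therefore assume $T\ge K\ge K_0$ and $\tau>3T/K$. Put
$$n=\lceil2T/K\rceil\in[2,3T/K],\qquad\kappa=\min\Big\{1,\sqrt{\frac{\ell}{64n}}\Big\},\qquad\Delta=\Delta_\kappa.$$

*The instance.* Each arm has latent variables $g_a\sim\mathrm{Bernoulli}(1/12)$ and $\phi_a\sim\mathrm{Beta}(1,b)$, all independent, where $b$ will be large. Arm $a$ is *good* if $g_a=1$ and *bad* otherwise. Its outcome is a triple $(U,Z,V)$ of conditionally independent bits with respective means
$$\tfrac12+(2g_a-1)\Delta,\qquad g_a/n,\qquad\phi_a.$$
The reward is $(U+V)/2$. A bit $Z=1$ certifies that the arm is good. The bit $V$ will make IRTS-C slightly prefer arms with fewer pulls. The posterior factorises over all the latent variables.

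*The scores.* Let $E$ be the event that every real and imagined $V$-bit through round $T$ is zero. Each tape entry and each imagined outcome has $V=1$ with marginal probability $1/(1+b)$. Hence $\mathbb P(E^c)\le KT(\tau+1)/(1+b)$. On $E$, an arm with $N_a$ earlier pulls has score
$$\frac12\Big(\frac12+\Delta-2\Delta\,\psi_a+\frac1{1+b+N_a+\tau}\Big),\tag{18}$$
where $\psi_a$ is its posterior probability of being bad given the real and imagined data.

Call an arm *light* if $N_a<n$ and *heavy* otherwise. In every round up to $T$, at least $K/2$ arms are light. Suppose $E$ holds and some light arm has an imagined $Z$-bit equal to one. That arm has $\psi_a=0$, so by (18) it strictly outscores every heavy arm.

*Heavy arms are rarely played.* Apply (10) to $-\Lambda_j$ on the $U$-tapes. Except with probability $K\cdot K^{-2}$, every light arm in round $t$ has real $U$-log-likelihood ratio above $-\ell/2$. On any such history, the posterior odds that a given light arm is good are at least
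$$\frac1{11}\Big(1-\frac1n\Big)^ne^{-\ell/2}\ge\frac1{44\sqrt K}.$$
The posterior probability is thus at least $1/(45\sqrt K)$. Since $\tau\ge n$, the imagined outcomes of that arm include $Z=1$ with probability at least $1/(90\sqrt K)$. Given the history, these events are independent across arms. Therefore
$$\mathbb P(A_t\text{ is heavy})\le\mathbb P(E^c)+\frac1K+e^{-\sqrt K/180}.$$

*Counting bad pulls.* With probability $(11/12)^K$ there is no good arm. Choose $K_0$, and then $b$, so large that this probability and the last bound sum to at most $1/4$.

Light good arms are played at most $n\sum_ag_a$ times, and this quantity has mean $nK/12\le T/4$. So the expected number of rounds in which a bad arm is played while a good arm exists is at least $T/2$. The gap in such a round is at least $\Delta-\sum_a\phi_a$, and every gap is nonnegative. After enlarging $b$ if needed,
$$\mathcal R(T)\ge\frac{T\Delta}2-\frac{TK}{1+b}\ge\frac{T\Delta}4\gtrsim\min\{T,\sqrt{KT\ell}\}.$$
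This proves (17). The larger of (16) and (17) gives the lower bound in (6). ∎

### A.5 Proof of Theorem 3.5

**Step 1: upper bounds.** For IRTS-C, Lemma 3.2 gives $G_T\le\sqrt{KTJ/2}$, so (14) applies. For IRTS-A, Theorem 3.5 of Anonymous (2027) states that
$$\mathcal R(T)\le T\sqrt{\log K/(2\tau)}+\sqrt{KT\,I(\theta^\star;\mathcal H_{T+1})/2}.$$
Both algorithms also satisfy $\mathcal R(T)\le T$.

**Step 2: repeating the first round.** Take a MAB with a finite outcome space. Let $r_1$ be the algorithm's regret in its first round, and let $i_1=I(\theta^\star;\mathcal H_2)$. Form a contextual instance with contexts uniform on $[d]$ and an independent copy of the MAB at each context.

In each round up to $T$, the context is new with probability at least $1-T/d$. At a new context, the conditional regret and information gain are exactly $r_1$ and $i_1$. At a repeated context they are at most $1$ and $\log|\mathcal Y|$. Contexts themselves carry no information about $\theta^\star$. By the chain rule, as $d\to\infty$,
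$$\mathcal R(T)\to Tr_1,\qquad I(\theta^\star;\mathcal H_{T+1})\to Ti_1.$$
Hence the supremum in the theorem is at least $Tr_1$ whenever $Ti_1<J$.

To bound $i_1$, recall that mutual information is at most the average KL divergence to any fixed reference law. We also use $\mathrm{KL}(\mathrm{Bern}(1/2\pm\Delta)\,\|\,\mathrm{Bern}(1/2))\le4\Delta^2$.

**Step 3: the learning term.** Use the uniform prior on $\theta_1,\dots,\theta_K$ with $\Delta=\frac14\min\{1,\sqrt{KJ/T}\}$. For either algorithm, $r_1\ge\Delta/2$ and $Ti_1\le4T\Delta^2/K<J$. The supremum is therefore $\gtrsim\min\{T,\sqrt{KTJ}\}$.

**Step 4: the approximation term.** For IRTS-A, (12) gives the required lower bound with zero information.

For IRTS-C, let $u=T/(\tau J)$ and $L=\log(K+u)$. If $L>\tau$, use (15) with $y=\ell/2$, which also has zero information.

If $L\le\tau$, use the instance of Section A.4, Step 4, with this $L$. Its first round is quiet, so
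$$r_1\ge\Delta\big(\tfrac13-Kq\big)\gtrsim\varepsilon(u),\qquad i_1\le4\Delta^2Kq\le\frac{KqL}\tau.$$
Since $K\le e^L$ and $T/\tau\le Je^L$, we get $Ti_1\le JLe^{-10L}<J$, and Step 2 applies.

In both cases the supremum is $\gtrsim T\min\{1,\varepsilon(u)\}$. Combining this with Step 3 completes the proof. ∎

### A.6 Proof of Theorem 3.6

**Step 1: a moment bound.** Fix a round and an arm $a$. Apply (3) with $f_a=\prod_{i\le\tau}R_{a,i}\in[0,1]$ and all other weights zero. Since $\mathbb E'f_a=\mu_a^\tau$,
$$\mathbb E_t\mu_a^{\tau+1}-m\,\mathbb E_t\mu_a^\tau\le\delta_t.$$
Let $z_a=(\mathbb E_t\mu_a^{\tau+1})^{1/(\tau+1)}$. Jensen's inequality gives $\mathbb E_t\mu_a^\tau\le z_a^\tau$, so $z_a^\tau(z_a-m)\le\delta_t$. If $z_a>m$, the left side is at least $(z_a-m)^{\tau+1}$. In either case, $z_a\le m+\delta_t^{1/(\tau+1)}$.

**Step 2: from moments to regret.** By Jensen's inequality again,
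$$\mathbb E_t\mu^\star\le\Big(\sum_az_a^{\tau+1}\Big)^{1/(\tau+1)}\le K^{1/(\tau+1)}\big(m+\delta_t^{1/(\tau+1)}\big).$$
Combining this with (4) and $\delta_t\le1$ gives
$$\mathbb E_t\mu_{A_t}\ge K^{-1/(\tau+1)}\,\mathbb E_t\mu^\star-2\delta_t^{1/(\tau+1)}.$$
Take expectations, average over $t$, and use concavity of $x\mapsto x^{1/(\tau+1)}$. This proves (7). Lemma 3.2 gives the statement about the last term.

**Step 3: sharpness.** Use (15) with $y=(1-\eta/2)\ell$. The probability $p$ does not depend on $\tau$, and $(K-1)p\to\infty$ as $K\to\infty$. So $1-(1-p)^{K-1}\ge1-\eta/2$ for all $K$ beyond some $K_\eta$. Concavity of $x\mapsto1-e^{-x}$ gives
$$1-e^{-y/(\tau+1)}\ge(1-\eta/2)\big(1-K^{-1/(\tau+1)}\big).$$
Multiplying the two estimates proves the converse. ∎
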